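\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE \bf A Complexity Dichotomy for Non-Uniform Demand\\ Multicast Network Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-uniform demand problem, one source serves several sinks over a directed acyclic network, and each sink must decode a given number of source symbols, no matter which. We determine which patterns of demand are tractable. Fix finitely many rational pairs $(\lambda_i,d_i)$, increasing in both coordinates, with $0<d_i\le\lambda_i$. Consider networks in which, up to a common scale factor, every sink has max-flow $\lambda_i$ and demand $d_i$ for some~$i$. If $\sum_i(d_i-d_{i-1})/\lambda_i\le1$, where $d_0=0$, then time sharing between multicast codes solves every such network in polynomial time. We prove that otherwise the problem is NP-hard at some constant scale. It is then hard even to tell a network in which routing gives every sink its full max-flow from one in which no code, of any alphabet or block length, meets the demands. Unless $\mathrm{P}=\mathrm{NP}$, time sharing also has the best possible approximation ratio, both for the total rate and for the fraction of max-flow guaranteed to all sinks. This ratio is exactly $k$ when the sinks have at most $k$ distinct max-flows, and exactly $1+\ln\kappa$ when their max-flows differ by a factor of at most~$\kappa$. For unit-capacity networks with max-flows at most $n$, the best ratio for the guaranteed fraction is $\Theta(\log n)$.
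\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec-intro}

With network coding, a source can send the same data to any number of sinks at the smallest of their max-flows~\cite{ACLY}. Linear codes attain this rate~\cite{LYC} and can be constructed in polynomial time~\cite{Jaggi}. When the max-flows differ, however, a common rate holds every sink to the speed of the slowest one.

The non-uniform demand problem of Cassuto and Bruck~\cite{CB} lets each sink ask for its own amount of data, and leaves the choice of data to the code designer. Koo and Gill~\cite{KG} study the saturating case, in which every sink asks for its max-flow. They fix the paths, use only as many streams as the largest max-flow, and forbid decoding at intermediate nodes. The problem then becomes one of graph coloring, which they show to be NP-complete in general and easy when the coloring graph is perfect. Their broader aim is to identify the demand scenarios of low complexity. They leave open the effect of choosing the paths, adding streams, decoding inside the network, and using vector or nonlinear codes.

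In this work we allow all of these, and classify the scenarios by the sinks' max-flows and demands, taken up to a common scale. There is an obvious method, which we call \emph{layering}: multicast a first layer of data to all sinks, then a second layer to all but the slowest, and so on. Layering makes no use of the freedom to send different data to different sinks, and on a particular network it can be far from optimal. Nevertheless, we show that it marks the exact boundary of tractability. Any fixed pattern of demands which layering does not meet is NP-hard at some constant scale (Theorem~\ref{thm:dichotomy}).

For example, suppose that the sinks have only two max-flows, $N$ and~$2N$. Layering gives every sink two thirds of its max-flow. For a suitable constant $N$, no polynomial-time algorithm can always give every sink $67\%$ unless $\mathrm{P}=\mathrm{NP}$. This remains so if the network is promised to have a solution which gives every sink $100\%$ without any coding, and if the algorithm may answer with any code at all.

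The same proof gives the exact approximation threshold for each fixed set of max-flow ratios (Theorem~\ref{thm:approx}). A second reduction concerns the fraction of max-flow that can be guaranteed to all sinks when edges have unit capacity and max-flows are at most~$n$. There the threshold has order $\log n$ (Theorem~\ref{thm:logn}).

\subsection{Related Work}

The hardness results of~\cite{CB} and~\cite{KG} concern the exact feasibility of the demands. Chekuri, Fragouli, and Soljanin~\cite{CFS} relax the demands. As summarized in~\cite{KG}, they bound the achievable fraction of max-flow and give networks on which their bounds are tight. We do not claim as new either layering or the fact that some networks force a loss relative to max-flow. Such networks leave open whether an algorithm can come close to the optimum of the network it is given. To our knowledge, even a constant-factor approximation had not been ruled out.

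The inequality which separates our easy and hard cases is that of priority encoding transmission~\cite{PET} and symmetrical multilevel diversity coding~\cite{YZ}. In those problems the decoded sets are nested by assumption, and the last step of our converse is the standard argument for that case. The difficulty here is that the code chooses the decoded sets. Most of our work goes into forcing them to be approximately nested.

NP-hardness is also known for multicast with prescribed nested layers~\cite{BK}, and for the routing of interchangeable descriptions, called rainbow network flow (see~\cite{SW}). Other models with flexible demands appear in~\cite{SF}. For general networks with prescribed demands, Langberg and Sprintson~\cite{LS} obtain hardness of approximation from the hardness of coloring, for codes of fixed dimension or alphabet. Our results put no bound on either, but they rely on the flexibility of the demands and do not extend to prescribed ones.

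We borrow three techniques. Repeating a hard instance down a tree, so that a small loss accumulates, follows Halperin and Krauthgamer~\cite{HK}. Using the symmetry of a $3$-coloring game to obtain many disjoint covers follows Feige \textit{et al.}~\cite{FHKS}. The vector by which we divide entropy among source symbols is Fujishige's minimum-norm base~\cite{Fuji}.

\subsection{Outline of Paper}

Section~\ref{sec-notation} sets up the model, and Section~\ref{sec-profile} states the dichotomy. Section~\ref{sec-layering} treats the easy case. In Section~\ref{sec-shares} we prove the entropy inequality on which the hard case rests. Section~\ref{sec-hard} contains the main reduction and its consequences for approximation, and Section~\ref{sec-bounded} treats bounded max-flows. Both reductions start from a coloring problem whose hardness is proved in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
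\section{Notation and Definitions}
\label{sec-notation}

A network is a directed acyclic graph with unit-capacity edges, a source~$s$, and sinks $j\in\{1,\ldots,t\}$. Parallel edges are allowed, and every node is reachable from~$s$. The max-flow from $s$ to sink $j$ is $n_j$, and $n=\max_j n_j$.

A \emph{code} has a finite alphabet $\mathcal{A}$ with $|\mathcal{A}|\ge2$, a block length~$L$, and a number $K$ of source symbols. All three are arbitrary. The source holds $X=(X_1,\ldots,X_K)$, which is uniform on $\mathcal{A}^K$. Each edge carries a word of $\mathcal{A}^L$. This word is any function of the words entering the tail of the edge, or of $X$ if the tail is~$s$. We write $Y_v$ for the tuple of words entering node~$v$, and we call any function of $X$ a \emph{signal}. Entropies are to base $|\mathcal{A}|$, so $H(X_W)=|W|$ for $W\subseteq[K]=\{1,\ldots,K\}$.

\begin{definition}
\label{def:achievable}
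A rate vector $(r_1,\ldots,r_t)$ is \emph{achievable} if for every $\zeta>0$ there are a code and sets $D_j\subseteq[K]$ such that, for all~$j$,
\[
|D_j|\ge(r_j-\zeta)L \quad\mbox{and}\quad H(X_{D_j}\mid Y_j)\le\zeta L .
\]
It is \emph{solvable} if this can be done with $\zeta=0$.
\end{definition}

The sets $D_j$ are chosen along with the code and do not depend on the value of~$X$. By Fano's inequality, achievability covers codes with vanishing error probability. The cut-set bound gives $r_j\le n_j$.

\begin{definition}
A \emph{saturating routing} assigns one of $n$ streams to each edge, so that every edge not leaving $s$ repeats a stream which enters its tail, and every sink $j$ receives $n_j$ distinct streams.
\end{definition}

Tracing these streams back from sink $j$ gives $n_j$ edge-disjoint paths, and paths to different sinks overlap only when they carry the same stream. A saturating routing is therefore a saturating and decodable solution in the sense of~\cite{KG}, and it needs no coding.

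For vectors, $\le$ is the coordinatewise order, $\wedge$ and $\vee$ are the coordinatewise minimum and maximum, and $\|\cdot\|$ is the Euclidean norm. We write $z^+=\max(z,0)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Non-Uniform Demand Profile Problem}
\label{sec-profile}

We describe a demand scenario by the kinds of sinks which may occur in it. The topology and the number of sinks are unrestricted.

\begin{definition}
A \emph{profile} $\Pi$ is a list of rational pairs $(\lambda_i,d_i)$, $1\le i\le k$, with $\lambda_1<\cdots<\lambda_k$, $0<d_1<\cdots<d_k$, and $d_i\le\lambda_i$. With $d_0=0$, its \emph{load} is
\[
\beta(\Pi)=\sum_{i=1}^k\frac{d_i-d_{i-1}}{\lambda_i}.
\]
A network with demands \emph{has profile $\Pi$ at scale $N$} if each sink has max-flow $N\lambda_i$ and demand $Nd_i$ for some~$i$. We call $i$ the \emph{type} of the sink.
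\end{definition}

It is convenient to put $\omega_i=1/\lambda_i-1/\lambda_{i+1}$ for $i<k$, and $\omega_k=1/\lambda_k$. These weights are positive, and
\begin{equation}
\label{eq:weights}
\beta(\Pi)=\sum_i\omega_id_i,\qquad \sum_i\omega_i=1/\lambda_1 .
\end{equation}

\begin{theorem}
\label{thm:dichotomy}
Fix a profile $\Pi$.

(a) If $\beta(\Pi)\le1$, then the demands of every network with profile $\Pi$, at every scale, are solvable by a linear code which can be found in polynomial time.

(b) If $\beta(\Pi)>1$, then there is a constant $N$ such that, among networks with profile $\Pi$ at scale $N$, it is NP-hard to distinguish those which have a saturating routing from those whose demands are not achievable.
\end{theorem}

We prove (a) in Section~\ref{sec-layering} and (b) in Section~\ref{sec-hard}. A saturating routing meets the demands, since $d_i\le\lambda_i$. So in case~(b), feasibility is NP-hard for every class of codes that includes routing. The class may be scalar or vector, linear or nonlinear, and with or without intermediate decoding or additional streams.

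Requiring the $d_i$ to increase loses nothing. Given a list in which they do not, delete each type whose demand is at most that of an earlier type. If the remaining profile is hard, so is the original list. If it is easy, the algorithm below also satisfies the deleted types.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An Algorithm for Layering Streams}
\label{sec-layering}

Algorithm~\ref{alg:layer} records the familiar time-sharing scheme.

\begin{algorithm}
\caption{Layering}
\label{alg:layer}
{\footnotesize
\begin{algorithmic}[1]
\REQUIRE A network with profile $\Pi$ at scale $N$, where $\beta(\Pi)\le1$
\STATE Fix a field with more than $t$ elements. For each $i$, use~\cite{Jaggi} to construct a linear code which multicasts $N\lambda_i$ symbols per time period to all sinks of max-flow at least $N\lambda_i$, if there are any.
\STATE Run the $i$th code for a fraction $(d_i-d_{i-1})/\lambda_i$ of the time periods, with new source symbols in every period.
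\end{algorithmic}}
\end{algorithm}

The time fractions add up to $\beta(\Pi)\le1$, and we may take $L$ to be their common denominator. A sink of type $i$ decodes the first $i$ codes, so its rate is $\sum_{i'\le i}N(d_{i'}-d_{i'-1})=Nd_i$. This proves Theorem~\ref{thm:dichotomy}(a).

\subsection{Shortcomings}

Layering can be poor on a particular network. If each sink is joined directly to the source, then all sinks can receive their max-flows, whatever the load. At a small scale, layering can even be beaten on all networks at once. The next example shows that the scale in Theorem~\ref{thm:dichotomy}(b) cannot be prescribed in advance.

\begin{example}[Max-flows one and two]
\label{ex:small}
The profile $(1,\frac45),(2,\frac85)$ has load $\frac65$, but at scale $1$ its demands are always achievable. Take $K=(\frac85-\zeta)L$ symbols from a finite field. A \emph{packet} consists of a random half of these symbols and $L/5$ random linear combinations of all of them. Two independent packets omit about $K/4<2L/5$ symbols, so they determine $X$ with probability tending to one as $L$ grows.

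Let the source, and every node which receives two different packets, put a new packet on each outgoing edge. Every other node forwards its only packet. Such a node is cut off from $s$ by the edge on which that packet first appeared, so its max-flow is~$1$. Thus all sinks decode at least $K/2$ symbols, and those of max-flow $2$ decode all~$K$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dividing a Signal Among the Source Symbols}
\label{sec-shares}

The set of symbols decodable from a signal is unstable: one more equation can enlarge it from nothing to everything. We replace it by a vector which changes gradually. For a signal~$Y$, consider the vectors $\pi\in\mathbb{R}^K$ with
\begin{equation}
\label{eq:polytope}
\sum_{x\in W}\pi_x\ge I(X_W;Y)\ \ \forall\, W,\qquad \sum_{x}\pi_x=H(Y).
\end{equation}
By the chain rule and the independence of the symbols, $\pi_x=I(X_x;Y\mid X_1,\ldots,X_{x-1})$ is one such vector. The \emph{share vector} $\pi(Y)$ is the unique one of least Euclidean norm. We also define the potential
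\[
\Phi(Y)=\sum_x\bigl(2\pi_x(Y)-\pi_x(Y)^2\bigr).
\]
The first lemma is a standard property of the minimum-norm base~\cite{Fuji}. We include its short proof.

\begin{lemma}
\label{lem:level}
We have $\pi(Y)\in[0,1]^K$, and for all $W\subseteq[K]$,
\begin{equation}
\label{eq:level}
\sum_{x\in W}\bigl(1-\pi_x(Y)\bigr)\le H(X_W\mid Y).
\end{equation}
Equality holds for every level set $W=\{x:\pi_x(Y)>\theta\}$.

\begin{proof}
Write $\pi=\pi(Y)$. Applying (\ref{eq:polytope}) to $\{x\}$ and to its complement gives $0\le\pi_x\le I(X_x;Y\mid X_{[K]\setminus\{x\}})\le1$. Inequality (\ref{eq:level}) restates (\ref{eq:polytope}).

Call $W$ tight if equality holds. The sets $\emptyset$ and $[K]$ are tight. Since $I(X_W;Y)=|W|+H(Y)-H(X_W,Y)$ is supermodular in~$W$, unions and intersections of tight sets are tight. If $\pi_x>\pi_y$, then some tight set $T_{xy}$ contains $x$ but not~$y$. Otherwise, moving a small amount from $\pi_x$ to $\pi_y$ would preserve (\ref{eq:polytope}) and reduce the norm. A level set $W$ equals $\bigcup_{x\in W}\bigcap_{y\notin W}T_{xy}$, so it is tight.
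\end{proof}
\end{lemma}

In particular, decodable symbols have share $1$, and $0\le\Phi(Y)\le2H(Y)$. The next lemma shows that $\Phi$ is submodular, with two remainder terms. The first charges for shares which two signals both supply. The second charges for shares which appear only when the signals are combined.

\begin{lemma}
\label{lem:submod}
(a) If $A$ is a function of $B$, then $\pi(A)\le\pi(B)$, and hence $\Phi(A)\le\Phi(B)$.

(b) If $R$ is a function of $A$ and also a function of $B$, then
\begin{multline}
\label{eq:submod}
\Phi(A)+\Phi(B)-\Phi(A,B)-\Phi(R)\\
\ge\bigl\|\bigl(\pi(A)\wedge\pi(B)\bigr)-\pi(R)\bigr\|^2\\
+\bigl\|\pi(A,B)-\bigl(\pi(A)\vee\pi(B)\bigr)\bigr\|^2 .
\end{multline}

\begin{proof}
For $\theta\in[0,1]$, let
\begin{align*}
\phi_\theta(Y)&=\sum_x\min(\pi_x(Y),\theta),\\
\psi_\theta(Y,W)&=H(Y,X_W)-(1-\theta)|W|,\\
\Delta_\theta(Y,W)&=\sum_{x\in W}(\theta-\pi_x(Y))^+ +\sum_{x\notin W}(\pi_x(Y)-\theta)^+ .
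\end{align*}
Now $\psi_\theta(Y,W)=H(Y\mid X_W)+\theta|W|$, and (\ref{eq:polytope}) gives $H(Y\mid X_W)\ge\sum_{x\notin W}\pi_x(Y)$. Therefore
\[
\psi_\theta(Y,W)\ge\phi_\theta(Y)+\Delta_\theta(Y,W).
\]
By Lemma~\ref{lem:level}, $\psi_\theta(Y,W)=\phi_\theta(Y)$ when $W=\{x:\pi_x(Y)>\theta\}$.

Let $A,B,R$ be as in (b). Put $W=\{x:\pi_x(A)>\theta\}$ and $W'=\{x:\pi_x(B)>\theta\}$. The signal $(R,X_{W\cap W'})$ is a function of each of $(A,X_W)$ and $(B,X_{W'})$. Submodularity of entropy thus gives
\begin{multline*}
\psi_\theta(A,W)+\psi_\theta(B,W')\\
\ge\psi_\theta((A,B),W\cup W')+\psi_\theta(R,W\cap W'),
\end{multline*}
and so
\begin{multline}
\label{eq:theta}
\phi_\theta(A)+\phi_\theta(B)-\phi_\theta(A,B)-\phi_\theta(R)\\
\ge\Delta_\theta((A,B),W\cup W')+\Delta_\theta(R,W\cap W').
\end{multline}

For (a), take $R=A$. The left side of (\ref{eq:theta}) is zero, so $\Delta_\theta(A,W\cap W')=0$, which forces $W\subseteq W'$. This holds for all~$\theta$, so $\pi(A)\le\pi(B)$.

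For (b), integrate (\ref{eq:theta}) over $\theta$, noting that $\Phi=2\int_0^1\phi_\theta\,d\theta$. Let $a_x$ and $b_x$ be the smaller and the larger of $\pi_x(A)$ and $\pi_x(B)$. By (a), $\pi_x(R)\le a_x\le b_x\le\pi_x(A,B)$. We have $x\in W\cap W'$ for $\theta<a_x$, and $x\notin W\cup W'$ for $\theta\ge b_x$. So $x$ contributes to the integral of the right side at least
\begin{multline*}
\int_0^{a_x}(\theta-\pi_x(R))^+d\theta+\int_{b_x}^1(\pi_x(A,B)-\theta)^+d\theta\\
=\tfrac12(a_x-\pi_x(R))^2+\tfrac12(\pi_x(A,B)-b_x)^2 .
\end{multline*}
Summing over $x$ gives (\ref{eq:submod}).
\end{proof}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hard Non-Uniform Demand Problems}
\label{sec-hard}

We reduce from a coloring problem. Let $\Gamma$ be a $q$-uniform hypergraph, that is, a vertex set $V(\Gamma)$ with a nonempty list of $q$-element subsets called hyperedges. Repetitions in the list are allowed. A random hyperedge is a uniformly chosen entry of the list.

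\begin{definition}
$\Gamma$ is \emph{rainbow} if its vertices can be given $q$ colors so that every hyperedge contains all colors. It is \emph{$(\varepsilon,C)$-crowded} if, for every $U\subseteq V(\Gamma)$ and a random hyperedge~$e$,
\begin{equation}
\label{eq:crowded}
\E|U\cap e|\le\varepsilon+C\Pr\bigl[\,|U\cap e|\ge2\,\bigr].
\end{equation}
\end{definition}

One should think of $U$ as the set of places to which a symbol is sent. In a crowded hypergraph, a symbol which reaches many hyperedges must often reach a hyperedge twice.

\begin{lemma}
\label{lem:gap}
For each $\varepsilon\in(0,1)$ there are constants $q\ge2$ and $C\ge1$ such that it is NP-hard to distinguish rainbow $q$-uniform hypergraphs from $(\varepsilon,C)$-crowded ones.
\end{lemma}

The proof is in the Appendix. Algorithm~\ref{alg:tree} turns $\Gamma$ into a network~$G(\Gamma)$.

\begin{algorithm}
\caption{Transformation of a hypergraph into a network}
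\label{alg:tree}
{\footnotesize
\begin{algorithmic}[1]
\REQUIRE A $q$-uniform hypergraph $\Gamma$; rationals $0<\lambda_1<\cdots<\lambda_k=1$; a positive integer $Q$ with every $Q\lambda_i$ an integer; a height $h$
\STATE Let $n=Qq^h$ and $c_\ell=n/q^\ell$. Form the tree whose nodes at depth $\ell\in\{0,\ldots,h\}$ are the words of length $\ell$ over $V(\Gamma)$. The children of $u$ are the words $ua$ with $a\in V(\Gamma)$.
\STATE Give the root $n$ parallel edges from $s$. Give each node at depth $\ell\ge1$ exactly $c_\ell$ parallel edges from its parent.
\STATE Below each node at depth $h$, create $Q$ nodes called \emph{taps}, each fed by one edge from that node.
\STATE Define a \emph{frame} as follows. The root is in the frame. At each frame node $u$ of depth less than $h$, choose a hyperedge $e_u$ and add the children $ua$ with $a\in e_u$. A frame has $q^\ell$ nodes at depth~$\ell$, and it has $n$ taps below its deepest nodes.
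\STATE For every frame, every $i$, and every set of $\lambda_in$ taps of the frame, create $m_i$ sinks of type~$i$. Each is fed by one edge from each tap in the set. The positive integers $m_i$ are fixed so that $m_i\binom{n}{\lambda_in}$ is proportional to~$\omega_i$.
\RETURN the resulting network $G(\Gamma)$
\end{algorithmic}}
\end{algorithm}

\begin{lemma}
\label{lem:complete}
If all inputs except $\Gamma$ are fixed, including~$q$, then $G(\Gamma)$ can be built in polynomial time. Its sinks of type $i$ have max-flow $\lambda_in$. If $\Gamma$ is rainbow, then $G(\Gamma)$ has a saturating routing.

\begin{proof}
A frame is specified by a constant number of hyperedges, so there are polynomially many frames. Since $c_\ell=qc_{\ell+1}$ and $c_h=Q$, there are edge-disjoint paths from $s$ to all $n$ taps of any frame. The max-flow of a sink thus equals its in-degree.

Suppose that $\Gamma$ is rainbow, and send all $n$ streams to the root. A node $u$ of depth less than $h$ splits its streams into $q$ equal groups, one per color, and sends to $ua$ the group for the color of~$a$. A node at depth $h$ sends one stream to each tap. The taps of any frame then receive $n$ distinct streams.
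\end{proof}
\end{lemma}

We now consider an arbitrary code on $G(\Gamma)$ when $\Gamma$ is crowded. Put $M=nL$. Choose an independent random hyperedge $e_u$ at every tree node of depth less than~$h$, whether or not that node will lie in the frame. These choices determine a uniformly random frame~$F$. Independently, mark each tap with probability~$p$. Let $Z_p$ be the signal received by the marked taps of~$F$. Entropies and share vectors are always computed with these choices held fixed, and $\E$ averages over the choices.

The key step is that $\pi(Z_p)$ hardly depends on which taps are marked. The idea is that the potential is bounded, so at some depth the remainder terms of (\ref{eq:submod}) must be small. At that depth, crowdedness implies that a single subtree seldom supplies much of any one symbol's share.

\begin{lemma}
\label{lem:concentration}
Let $\Gamma$ be $(\varepsilon,C)$-crowded, where $0<\varepsilon<1\le C$, and let $h\ge8Cq\varepsilon^{-3/2}$. For every code and every $p\in(0,1]$, the vector $\mu_p=\E[\pi(Z_p)\mid F]$ satisfies
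\[
\E\|\pi(Z_p)-\mu_p\|^2\le5\sqrt{\varepsilon}\,M .
\]

\begin{proof}
Write $Z=Z_p$. Following the chosen hyperedges down from any tree node $u$ leads to a set of taps. Let $Z^u$ be the signal at the marked ones. It is a function of~$Y_u$. For $u$ in~$F$, let $Z^{-u}$ be the signal at the marked taps of $F$ which are not below~$u$, and put $J_u=\Phi(Z)-\Phi(Z^{-u})\ge0$. If $u$ has depth less than~$h$, put
\[
\gamma_u=J_u-\sum_wJ_w ,
\]
where $w$ ranges over the $q$ children of $u$ in~$F$.

\emph{Step 1: choosing a depth.} Fix such $u$ and $w$, and let $R=Z^{-u}$, $A=(R,Z^w)$, and $B=Z^{-w}$. Together, $A$ and $B$ make up~$Z$. We can pass from $Z$ to $A$ by deleting the signals $Z^{w'}$ of the other children one at a time. Since $\Phi$ is submodular, deleting $Z^{w'}$ lowers it by at least~$J_{w'}$. Hence $\sum_{w'\ne w}J_{w'}\le\Phi(Z)-\Phi(A)$, which gives
\[
\gamma_u\ge\Phi(A)+\Phi(B)-\Phi(Z)-\Phi(R).
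\]
By Lemma~\ref{lem:submod}(b),
\begin{align}
\bigl\|\bigl(\pi(A)\wedge\pi(B)\bigr)-\pi(R)\bigr\|^2&\le\gamma_u,\label{eq:or}\\
\bigl\|\pi(Z)-\bigl(\pi(A)\vee\pi(B)\bigr)\bigr\|^2&\le\gamma_u.\label{eq:and}
\end{align}
The sum of all the $\gamma_u$ telescopes to at most $\Phi(Z)\le2M$. So there is a fixed $\ell<h$ such that, with $F_\ell$ the set of frame nodes at depth~$\ell$,
\begin{equation}
\label{eq:depth}
\E\sum_{u\in F_\ell}\gamma_u\le2M/h .
\end{equation}

\emph{Step 2: the contribution of one child.} Fix a node $u$ at depth~$\ell$. Condition on all random choices except~$e_u$, and suppose that they place $u$ in~$F$. Write $\E_u$ for the average over~$e_u$. The signal $R=Z^{-u}$ is now fixed, and so are the nonnegative vectors
\[
g^a=\pi(R,Z^{ua})-\pi(R),\qquad a\in V(\Gamma).
\]
The coordinates of $g^a$ sum to $H(Z^{ua}\mid R)\le c_\ell L/q$. Moreover, every $g^a$ is bounded above by the single vector $\pi(R,Y_u)-\pi(R)$, whose coordinates sum to at most $c_\ell L$.

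Let $\tau=\sqrt\varepsilon$ and $U_x=\{a:g^a_x\ge\tau\}$. By the common upper bound, at most $c_\ell L/\tau$ of the sets $U_x$ are nonempty. Suppose that $U_x\cap e_u$ contains distinct vertices $a$ and~$a'$. For $w=ua$, the signal $B$ determines $(R,Z^{ua'})$, so coordinate $x$ of the vector in (\ref{eq:or}) is at least~$\tau$. There are $q$ choices of~$w$, so at most $q\gamma_u/\tau^2$ symbols $x$ have $|U_x\cap e_u|\ge2$. Summing (\ref{eq:crowded}) over the nonempty $U_x$ now gives
\[
\E_u\sum_x|U_x\cap e_u|\le\frac{\varepsilon c_\ell L}{\tau}+\frac{Cq}{\tau^2}\,\E_u\gamma_u .
\]
We have $(g^a_x)^2\le\tau g^a_x$ if $a\notin U_x$, and $(g^a_x)^2\le1$ always. Therefore
\begin{equation}
\label{eq:small}
\E_u\sum_{a\in e_u}\|g^a\|^2\le2\sqrt\varepsilon\,c_\ell L+\frac{Cq}{\varepsilon}\,\E_u\gamma_u .
\end{equation}

\emph{Step 3: deleting one child.} Let $w=ua$ with $a\in e_u$. Since $\pi(B)\ge\pi(R)$, we have $(\pi(A)\vee\pi(B))-\pi(B)\le g^a$. Thus
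\[
0\le\pi(Z)-\pi(Z^{-w})\le\pi(Z)-\bigl(\pi(A)\vee\pi(B)\bigr)+g^a ,
\]
and (\ref{eq:and}) gives $\|\pi(Z)-\pi(Z^{-w})\|^2\le2\gamma_u+2\|g^a\|^2$. We sum over $w$ and over the $q^\ell$ nodes $u\in F_\ell$. By (\ref{eq:depth}), (\ref{eq:small}), and $q^\ell c_\ell L=M$,
\begin{multline}
\label{eq:influence}
\E\sum_{w\in F_{\ell+1}}\|\pi(Z)-\pi(Z^{-w})\|^2\\
\le4\sqrt\varepsilon\,M+\Bigl(2q+\frac{2Cq}{\varepsilon}\Bigr)\frac{2M}{h}\le5\sqrt\varepsilon\,M .
\end{multline}

\emph{Step 4: the variance.} We use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM}: if $f$ is a function of independent variables $\xi_w$, and $f_w$ is any function of the variables other than~$\xi_w$, then $\mathrm{Var}\,f\le\sum_w\E(f-f_w)^2$.

Condition on the hyperedges chosen at the frame nodes of depth at most~$\ell$. This fixes~$F_{\ell+1}$. For $w\in F_{\ell+1}$, let $\xi_w$ consist of all hyperedges and marks in the subtree of~$w$. These variables are independent, and $Z^{-w}$ does not depend on~$\xi_w$. Apply the inequality with $f=\pi_x(Z)$ and $f_w=\pi_x(Z^{-w})$. By (\ref{eq:influence}), the expected conditional variances of the $\pi_x(Z)$ sum to at most $5\sqrt\varepsilon\,M$. Conditioning further, on all of~$F$, cannot increase an expected conditional variance.
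\end{proof}
\end{lemma}

Within one frame, then, sinks of the same type decode essentially from one common set of symbols, and these sets grow with the type. This is the setting of priority encoding.

\begin{lemma}
\label{lem:converse}
Let $0<\eta\le1/6$, and let $\Gamma$ and $h$ be as in Lemma~\ref{lem:concentration} with $\varepsilon=\eta^6$. For an achievable rate vector on $G(\Gamma)$, let $\bar r_i$ be the average rate of the sinks of type~$i$. Then
\[
\sum_{i=1}^k\omega_i\bar r_i\le\Bigl(1+\frac{18k\eta}{\lambda_1}\Bigr)n .
\]

\begin{proof}
Take a code as in Definition~\ref{def:achievable} with $\zeta=\eta^2$. Let $W_0=\emptyset$ and
\[
W_i=\{x:(\mu_{\lambda_i})_x>1-2\eta\}.
\]
These sets depend only on~$F$. The markings for different $p$ can be coupled so that they increase with~$p$. Hence $\mu_p$ is nondecreasing by Lemma~\ref{lem:submod}(a), and $W_1\subseteq\cdots\subseteq W_k$.

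Fix $i$, and write $Z=Z_{\lambda_i}$. Call $x$ \emph{exceptional} if $|\pi_x(Z)-(\mu_{\lambda_i})_x|\ge\eta$. By Lemma~\ref{lem:concentration}, the expected number of exceptional symbols is at most $5\eta M$.

We first show that $Z$ nearly determines $X_{W_i}$. Every symbol of $W_i$ is exceptional or belongs to $W'=\{x:\pi_x(Z)>1-3\eta\}$. The shares sum to at most~$M$, so $|W'|\le2M$. The equality case of Lemma~\ref{lem:level} gives $H(X_{W'}\mid Z)\le6\eta M$. Thus
\begin{equation}
\label{eq:decodes}
\E\,H(X_{W_i}\mid Z_{\lambda_i})\le11\eta M .
\end{equation}

Next we show that $W_i$ is large. Starting from the marked taps of~$F$, add or remove uniformly random taps of $F$ until exactly $\lambda_in$ remain. Choose at random one of the $m_i$ sinks $j$ created for this frame and this set. By symmetry, $j$ is uniform among the sinks of type~$i$. The expected number of added taps is at most~$\sqrt n$, so
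\[
\E\,H(X_{D_j}\mid Z)\le(\zeta+\sqrt n)L .
\]
By (\ref{eq:level}), at most $H(X_{D_j}\mid Z)/\eta$ symbols of $D_j$ have $\pi_x(Z)\le1-\eta$. Every other symbol of $D_j$ is exceptional or belongs to~$W_i$. Since $n\ge h\ge\eta^{-4}$,
\begin{align}
\E|W_i|&\ge(\bar r_i-\zeta)L-(\zeta+\sqrt n)L/\eta-5\eta M\notag\\
&\ge\bar r_iL-7\eta M .\label{eq:large}
\end{align}

Finally, fix $F$. Let $T_1,\ldots,T_n$ be the signals at its taps, and let $S\subseteq[n]$ index the marked ones. For a fixed set $W$, define $f_W(p)=p^{-1}\,\E_S H(Z_p\mid X_W)$. By the chain rule,
\[
f_W(p)=\sum_{a=1}^n\E_S\,H\bigl(T_a\mid (T_b)_{b\in S,\,b<a},\,X_W\bigr).
\]
So $f_W$ is nonincreasing in $p$ and takes values in $[0,M]$. In particular $f_{W_i}(\lambda_{i+1})\le f_{W_i}(\lambda_i)$, and hence
\begin{align*}
M&\ge\sum_i\bigl(f_{W_{i-1}}(\lambda_i)-f_{W_i}(\lambda_i)\bigr)\\
&=\sum_i\frac{1}{\lambda_i}\,\E_S\,I(X_{W_i};Z_{\lambda_i}\mid X_{W_{i-1}})\\
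&\ge\sum_i\frac{|W_i|-|W_{i-1}|-\E_S H(X_{W_i}\mid Z_{\lambda_i})}{\lambda_i}.
\end{align*}
The cardinality terms add up to $\sum_i\omega_i|W_i|$. Averaging over $F$ and using (\ref{eq:weights}), (\ref{eq:decodes}), and (\ref{eq:large}), we obtain
\[
M\ge L\sum_i\omega_i\bar r_i-\frac{(7+11k)\eta M}{\lambda_1}.
\]
Dividing by $L$ proves the lemma.
\end{proof}
\end{lemma}

We can now prove Theorem~\ref{thm:dichotomy}(b).

\begin{proof}
Dividing all $\lambda_i$ and $d_i$ by $\lambda_k$ changes only the scale, so assume that $\lambda_k=1$. Choose $Q$ so that all $Q\lambda_i$ and $Qd_i$ are integers. Choose $\eta\in(0,1/6]$ with $1+18k\eta/\lambda_1<\beta(\Pi)$. Take $q$ and $C$ from Lemma~\ref{lem:gap} with $\varepsilon=\eta^6$, and let $h=\lceil8Cq\varepsilon^{-3/2}\rceil$. All of these constants depend only on~$\Pi$.

Give the sinks of type $i$ in $G(\Gamma)$ the demand $nd_i$. By Lemma~\ref{lem:complete}, the network has profile $\Pi$ at the constant scale~$n$, and it has a saturating routing if $\Gamma$ is rainbow. The demand vector has $\sum_i\omega_i\bar r_i=\beta(\Pi)n$. If $\Gamma$ is crowded, Lemma~\ref{lem:converse} shows that this vector is not achievable.
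\end{proof}

\subsection{Approximation}

We consider two objectives. The \emph{fair fraction} of a network is the supremum of the $\alpha$ for which $(\alpha n_1,\ldots,\alpha n_t)$ is achievable. Its \emph{total rate} is the supremum of $\sum_jr_j$ over achievable rate vectors. For a set $\Lambda$ of positive rationals $\lambda_1<\cdots<\lambda_k$, let
\[
\rho(\Lambda)=1+\sum_{i=2}^k\frac{\lambda_i-\lambda_{i-1}}{\lambda_i}=\sum_{i=1}^k\omega_i\lambda_i .
\]

\begin{theorem}
\label{thm:approx}
For each class of networks below, layering approximates both the fair fraction and the total rate within the stated ratio. Approximating either one within any smaller constant ratio is NP-hard.
\begin{enumerate}
\item The sinks' max-flows lie in $N\Lambda$ for some $N$, where $\Lambda$ is fixed and $|\Lambda|\ge2$: ratio $\rho(\Lambda)$.
\item They take at most $k$ distinct values, where $k\ge2$ is fixed: ratio~$k$.
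\item They differ by a factor of at most $\kappa$, where $\kappa>1$ is fixed: ratio $1+\ln\kappa$.
\end{enumerate}

\begin{proof}
The profile with $d_i=\lambda_i/\rho(\Lambda)$ has load~$1$. So Algorithm~\ref{alg:layer} gives each sink the rate $n_j/\rho(\Lambda)$, while no code gives it more than~$n_j$. The output is a list of multicast codes and rational time fractions, which can be computed in polynomial time even when $\Lambda$ is not fixed.

For hardness, normalize $\lambda_k=1$, fix a small $\eta$, and build $G(\Gamma)$ as in the preceding proof. There are $m\omega_i$ sinks of type $i$, for some~$m$, so $\sum_jn_j=mn\rho(\Lambda)$. If $\Gamma$ is rainbow, every sink can receive~$n_j$. If $\Gamma$ is crowded, Lemma~\ref{lem:converse} gives
\[
\sum_jr_j=m\sum_i\omega_i\bar r_i\le\frac{1+18k\eta/\lambda_1}{\rho(\Lambda)}\sum_jn_j .
\]
This bounds both objectives. As $\eta$ is arbitrary, the first case follows.

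In the second case $\rho(\Lambda)\le k$, and $\rho(\{1,b,\ldots,b^{k-1}\})\to k$ as $b\to\infty$. In the third case, $\rho(\Lambda)-1$ is a lower Riemann sum for $\int_{\lambda_1}^{\lambda_k}d\lambda/\lambda\le\ln\kappa$, and it tends to $\ln\kappa$ for fine rational grids in $[1,\kappa]$. Both cases thus follow from the first.
\end{proof}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Networks with Bounded Max-Flows}
\label{sec-bounded}

Algorithm~\ref{alg:tree} needs max-flows which are very large compared with the gap it produces. To find the dependence on the largest max-flow, we use a network in which streams are repeatedly split and merged. It is given in Algorithm~\ref{alg:merge}. A node of \emph{level} $\ell$ in this network has exactly $q^\ell$ incoming edges.

\begin{algorithm}
\caption{A network of repeated splits and merges}
\label{alg:merge}
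{\footnotesize
\begin{algorithmic}[1]
\REQUIRE A $q$-uniform hypergraph $\Gamma$ and an integer $h\ge1$
\STATE Define recursively a \emph{gadget} at a node $u$, with a set of \emph{outputs} of the same level as~$u$. At level $0$ the gadget adds nothing, and its only output is~$u$.
\STATE A \emph{round} at a node $v$ of level $\ell\ge1$ has two parts. First, for each $a\in V(\Gamma)$, create a node $v_a$ of level $\ell-1$ fed by $v$, and build a gadget at~$v_a$. Second, for every hyperedge $e$ and every choice of one output from the gadget at each $v_a$, $a\in e$, create a \emph{merge node}. It is fed by $q^{\ell-1}$ edges from each chosen output.
\STATE The gadget at a node $u$ of level $\ell\ge1$ has $h$ generations of rounds. The first is a round at~$u$. Each later generation has a round at every merge node of the previous generation. The outputs are the level-$\ell$ merge nodes of all $h$ generations.
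\STATE Feed a node of level $h$ from $s$, and build a gadget at it. To every node of every level $\ell$, attach its own sink by $q^\ell$ parallel edges.
\end{algorithmic}}
\end{algorithm}

For fixed $q$ and $h$, the network has polynomial size. By induction on the level, there are $q^\ell$ edge-disjoint paths from a node of level $\ell$ to each output of its gadget. So every node of level $\ell$, and its sink, has max-flow~$q^\ell$.

If $\Gamma$ is rainbow, let each round split the streams of $v$ by color, as in Lemma~\ref{lem:complete}. By induction, every merge node of the round receives exactly the streams of~$v$. This gives a saturating routing.

\begin{lemma}
\label{lem:merge}
If $\Gamma$ is $(1/2,C)$-crowded with $C\ge1$, then the network of Algorithm~\ref{alg:merge} has fair fraction at most $(2C+2)/h$.

\begin{proof}
Suppose that the fraction $\alpha$ is achievable. Fix $\eta\in(0,1/2)$, and take a code with $\zeta=\eta^2/2$. For a node $v$ of level $\ell$, let $D(v)=\{x:\pi_x(Y_v)>1-\eta\}$, and put
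\[
\bar D(v)=\frac{|D(v)|}{q^\ell L},\qquad \bar H(v)=\frac{H(Y_v)}{q^\ell L}.
\]
The shares sum to $H(Y_v)$, so $\bar D(v)\le2\bar H(v)\le2$. Applying (\ref{eq:level}) to $Y_v$ and the set $D_j$ of the sink attached to $v$ gives $\bar D(v)\ge\alpha-\zeta-\zeta/\eta\ge\alpha-\eta$. Define
\[
P(v)=\bar H(v)-\frac{\bar D(v)}{2C},\qquad
\delta=\frac{\alpha-\eta-2/h}{2C}-2\eta .
\]
Then $0\le P(v)\le1$. We claim that every gadget of level $\ell$ has an output with $P\le1-\ell\delta$. This is clear for $\ell=0$.

Consider a round at a node $v$ of level $\ell\ge1$. By induction, the gadget at each $v_a$ has an output $w_a$ with $P(w_a)\le1-(\ell-1)\delta$. Each $Y_{w_a}$ is a function of $Y_v$, so $D(w_a)\subseteq D(v)$ by Lemma~\ref{lem:submod}(a). For a hyperedge $e$, let $v_e$ be the merge node of the $w_a$ with $a\in e$. Let $N_e$ count the symbols which lie in at least two of the sets $D(w_a)$, $a\in e$.

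By (\ref{eq:polytope}), $I(X_{D(w_a)};Y_{w_a})\ge(1-\eta)|D(w_a)|$. Hence
\begin{align*}
H(Y_{v_e})&\le\Bigl|\bigcup_{a\in e}D(w_a)\Bigr|+\sum_{a\in e}H(Y_{w_a}\mid X_{D(w_a)})\\
&\le\sum_{a\in e}\bigl(H(Y_{w_a})+\eta|D(w_a)|\bigr)-N_e .
\end{align*}
Apply (\ref{eq:crowded}) to the set $\{a:x\in D(w_a)\}$ for each $x\in D(v)$, and sum. For a random hyperedge $e$, this gives
\[
C\,\E N_e\ge\E\sum_{a\in e}|D(w_a)|-\frac{|D(v)|}{2}.
\]
We combine these two bounds and divide by $q^\ell L$:
\[
\E\bar H(v_e)\le\E\,\frac1q\sum_{a\in e}\Bigl(P(w_a)-\frac{\bar D(w_a)}{2C}\Bigr)+2\eta+\frac{\bar D(v)}{2C}.
\]
So the round has a merge node $v'$ with
\begin{multline}
\label{eq:round}
P(v')\le1-(\ell-1)\delta-\frac{\alpha-\eta}{2C}+2\eta\\
+\frac{\bar D(v)-\bar D(v')}{2C}.
\end{multline}

Start at the node where the gadget is built, and move from $v$ to such a $v'$ in each of the $h$ generations. The differences $\bar D(v)-\bar D(v')$ telescope to at most~$2$, so one of them is at most $2/h$. For that step, (\ref{eq:round}) gives $P(v')\le1-\ell\delta$, which proves the claim.

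At level $h$, the claim and $P\ge0$ give $\delta\le1/h$. Letting $\eta\to0$ yields $\alpha\le(2C+2)/h$.
\end{proof}
\end{lemma}

\begin{theorem}
\label{thm:logn}
There is an absolute constant $c$ with the following property. For every sufficiently large fixed $n$, among networks whose sinks have max-flows at most~$n$, it is NP-hard to distinguish those with a saturating routing from those with fair fraction at most $c/\ln n$. Layering always attains the fraction $1/(1+\ln n)$. Thus, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio for the fair fraction is $\Theta(\log n)$.

\begin{proof}
Take $q$ and $C$ from Lemma~\ref{lem:gap} with $\varepsilon=1/2$, and run Algorithm~\ref{alg:merge} with $h=\lfloor\log_qn\rfloor$. A rainbow hypergraph gives a saturating routing, and Lemma~\ref{lem:merge} applies to a crowded one. The guarantee for layering holds because $\rho(\Lambda)\le1+\ln n$ whenever $\Lambda\subseteq\{1,\ldots,n\}$.
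\end{proof}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

When max-flows and demands are specified up to scale, one inequality decides the complexity of the non-uniform demand problem on directed acyclic networks. Profiles of load at most one are always solvable, and all other profiles are NP-hard. The hardness is unaffected by the choice of paths, additional streams, intermediate decoding, and vector or nonlinear codes. Unless $\mathrm{P}=\mathrm{NP}$, an efficient method which improves on the guarantee of layering must therefore restrict the scale or the networks, as the perfect graph condition of~\cite{KG} does.

Some questions remain. Example~\ref{ex:small} shows that more is achievable at a prescribed small scale. Theorem~\ref{thm:logn} gives the order of the guaranteed fraction there, but not its leading constant or the exact set of achievable profiles. Our reductions also use an unbounded number of sinks and rely on the edges being directed, so they do not address a fixed number of sinks or undirected networks.

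%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

We prove Lemma~\ref{lem:gap} by a reduction from graph coloring, using two published results.
\begin{itemize}
\item There is $\delta_0>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every assignment of three colors leaves at least a fraction $\delta_0$ of the edges monochromatic~\cite{FHKS}.
\item If a two-player one-round game has value at most $1-\delta$, then its $r$-fold parallel repetition has value at most $2^{-c_0r}$. Here $c_0>0$ depends only on $\delta>0$ and the numbers of possible answers~\cite{Raz}.
\end{itemize}

Given a $5$-regular graph $\hat G=(\hat V,\hat E)$, consider the following game. One player receives a random edge and gives its endpoints two distinct colors out of three. The other receives a random endpoint of that edge and colors it. They win if they agree on that endpoint. For a graph of the second kind above, the value is at most $1-\delta_0/2$. Fix $r$, depending only on~$\varepsilon$, so that the repeated game then has value at most~$\varepsilon^2$.

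The questions in the repeated game are $y\in\hat V^r$ and $z\in\hat E^r$. Call them \emph{neighbors} if $y_i$ is an endpoint of $z_i$ for all~$i$. By regularity, the questions can be drawn by taking $y$ uniformly and then $z$ uniformly among its $5^r$ neighbors. The answers to $y$ form the set $\mathcal{B}=\{1,2,3\}^r$. There are $q=6^r$ answers $a$ to~$z$. For a neighbor~$y$, each has a restriction $a|_y\in\mathcal{B}$, and each $b\in\mathcal{B}$ is the restriction of exactly $2^r$ of them.

The vertices of $\Gamma$ are the pairs $(z,a)$, where $a$ is an answer to~$z$. For every $y$ and every family $(z_b)_{b\in\mathcal{B}}$ of neighbors of~$y$, not necessarily distinct, we list the hyperedge
\[
e=\bigl\{(z_b,a): b\in\mathcal{B},\ a|_y=b\bigr\}.
\]
It has $3^r2^r=q$ vertices. Since $r$ is fixed, $\Gamma$ can be built in polynomial time. In a random hyperedge, $y$ is uniform and the $z_b$ are independent uniform neighbors of~$y$.

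Suppose first that $\hat G$ has a proper $3$-coloring~$\chi$. Write $\chi(y)$ and $\chi(z)$ for the answers it induces. The group $S_3^r$ permutes the colors in each coordinate. For every vertex $(z,a)$ there is exactly one $\sigma\in S_3^r$ with $a=\sigma\chi(z)$, and we use $\sigma$ as the color of that vertex. Given any $\sigma$ and any hyperedge, take $b=\sigma\chi(y)$. The hyperedge contains $(z_b,\sigma\chi(z_b))$, which has color~$\sigma$. Hence $\Gamma$ is rainbow.

Suppose now that the repeated game has value at most~$\varepsilon^2$. Let $U\subseteq V(\Gamma)$ and $P=\Pr[\,|U\cap e|\ge2\,]$. Call $z$ \emph{heavy} if $U$ contains at least two pairs $(z,a)$. Call it \emph{light} if $U$ contains exactly one, which we denote $(z,a(z))$. Let $\nu$ be the probability that a random question $z$ is light. Summing over $b$ gives
\[
\E|U\cap e|=\E_z\bigl|\{a:(z,a)\in U\}\bigr|\le\nu+q\Pr[z\mbox{ heavy}].
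\]
If $y$ has a heavy neighbor $z$, then with probability $5^{-r3^r}$ all the $z_b$ equal~$z$. In that case $e$ contains every pair $(z,a)$, so $|U\cap e|\ge2$. Thus $\Pr[z\mbox{ heavy}]\le5^{r3^r}P$.

To bound $\nu$, let $m_{y,b}$ be the probability that a random neighbor $z$ of $y$ is light and has $a(z)|_y=b$. Then $\sum_bm_{y,b}\le1$ and $\E_y\sum_bm_{y,b}=\nu$. The players can answer $a(z)$ to each light $z$, and a maximizer of $m_{y,b}$ to each~$y$. Therefore $\E_y\max_bm_{y,b}\le\varepsilon^2$.

Given $y$, the events ``$z_b$ is light and $a(z_b)|_y=b$'' are independent over~$b$. Those which occur contribute distinct vertices to $U\cap e$. Counting ordered pairs of them, and using Jensen's inequality, we get
\[
q^2P\ge\E_y\Bigl[\Bigl(\sum_bm_{y,b}\Bigr)^2-\sum_bm_{y,b}^2\Bigr]\ge\nu^2-\varepsilon^2 .
\]
Hence $\nu\le(\nu^2+\varepsilon^2)/(2\varepsilon)\le\varepsilon+q^2P/(2\varepsilon)$. It follows that $\Gamma$ is $(\varepsilon,C)$-crowded with $C=q\,5^{r3^r}+q^2/(2\varepsilon)$, which proves Lemma~\ref{lem:gap}.

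%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
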